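# A simple proof of the Demange–Paschos ratio for maximum-weight independent set

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Two elementary bounds · 3 A heavy independent set or a poor weighting · 4 Approximating maximum-weight independent set

### Résumé

Demange et Paschos ont établi, pour le stable de poids maximum dans un graphe d'ordre $n$ et de degré maximum $\Delta$, un rapport d'approximation égal au minimum de $\log n/(3(\Delta+1)\log\log n)$ et d'un terme d'ordre $n^{-4/5}$. Nous en donnons une preuve courte et autonome, où le second terme devient $n^{-3/4}$. L'algorithme est déterministe, polynomial, et se passe de programmation semi-définie.

### Abstract

Demange and Paschos proved that maximum-weight independent set, in graphs of order $n$ and maximum degree $\Delta$, can be approximated in deterministic polynomial time within the minimum of $\log n/(3(\Delta+1)\log\log n)$ and a term of order $n^{-4/5}$. We give a short, self-contained proof, in which the second term becomes $n^{-3/4}$. It uses no semidefinite programming, no Gaussian rounding and no derandomization. Three rules improve an explicit potential. When none of them applies, either we have a heavy independent set, or the Cauchy–Schwarz inequality shows that part of the weight can be discarded at little cost.

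**Keywords:** independent set, polynomial-time approximation algorithm, potential function, Hoffman bound, local ratio.

## 1 Introduction

### 1.1 The setting and the problem

Let $G=(V,E)$ be a graph of order $n\ge3$ with positive integer vertex weights $w_v$, written in binary. The *maximum-weight independent set problem* (WIS) asks for a heaviest set of pairwise non-adjacent vertices. We use the following notation:

- $\Gamma(v)$ is the neighborhood of $v$;
- $\Delta$ is the maximum degree of $G$, and $D=\Delta+1$;
- $q(X)=\sum_{v\in X}q_v$, for a vector $q\in\mathbb R^V$ and $X\subseteq V$;
- $\alpha_w(G)$ is the maximum of $w(I)$ over the independent sets $I$.

An algorithm *guarantees ratio* $\rho$ if it returns an independent set of weight at least $\rho\,\alpha_w(G)$. PTAA stands for deterministic polynomial-time approximation algorithm, time being counted in bit operations. Logarithms are binary, although the base plays no role.

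### 1.2 Earlier work and our contribution

The main result of Demange and Paschos ([6], theorem 11) is a PTAA for WIS with ratio

$$\min\left\{\frac{\log n}{3(\Delta+1)\log\log n},\;c\,n^{-4/5}\right\}\tag{1}$$

for a constant $c>0$. Their proof extends the method of Alon and Kahale [2] to weights. It computes the weighted Lovász $\theta$-function by the ellipsoid method and uses an orthonormal representation to extract a subgraph. It then colors this subgraph by the algorithm of Karger, Motwani and Sudan [11], derandomized by Mahajan and Ramesh [12].

Halldórsson [9] and Halperin [10] obtain ratios of order $\log\Delta/(\Delta\log\log\Delta)$, which give (1) up to a constant factor. The shortest earlier argument that we know is Halperin's, which rounds the semidefinite relaxation directly. It still needs a semidefinite solver, Gaussian tail estimates and, to be deterministic, a derandomization. The algorithms of Bansal, Gupta and Guruganesh [3], one of which uses only linear programming, take time $\mathrm{poly}(n)2^{O(\Delta)}$. They therefore miss the range of large $\Delta$, which is the only non-trivial one for (1).

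We prove (1), with the same constant 3 and with $n^{-3/4}$ as second term, without any of these tools. Apart from the inequalities of Bernoulli and Cauchy–Schwarz, we use two textbook facts:

- a symmetric matrix is positive definite if and only if its leading principal minors are positive (Sylvester's criterion);
- the determinant of a rational matrix can be computed in polynomial time.

Our intermediate bound gains a factor of order $\Delta^{1/(2k)}$ over the greedy one, where semidefinite rounding gains roughly $\Delta^{2/k}$. The smaller gain is enough for (1). We claim no improvement in running time.

Several ideas are borrowed. Lemma 2 is a weighted form of Hoffman's ratio bound (see [8]). Discarding parts of small independence ratio is the subgraph removal of Boppana and Halldórsson [5], which we apply to weights as in the local-ratio method of Bar-Yehuda and Even [4]. Moving to the boundary along a direction of convexity is the idea of pipage rounding [1]. Potentials of the form "weight minus conflicts" are standard for independent sets (see, e.g., [7]). Playing a concave vertex term against an edge term occurs, with entropy, in Johansson's method (presented in [3]) and, as we recall it, in [13]. What we add is a potential whose ascent can stop only at an independent set or at a Hoffman certificate.

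Section 2 contains two short lemmata. Section 3 is the core of the proof. Section 4 deduces the main result.

## 2 Two elementary bounds

### 2.1 The greedy lower bound

Algorithm GREEDY repeatedly selects a heaviest remaining vertex and deletes it together with its neighbors.

**Lemma 1.** *GREEDY returns an independent set of weight at least $w(V)/D$.*

**Proof.** The step that selects $v$ deletes weight at most $Dw_v$. ∎

### 2.2 Hoffman's upper bound

**Definition 1.** A non-zero vector $q\in\mathbb Q^V_{\ge0}$ is a *$k$-poor weighting* if $q(I)\le q(V)/k$ for every independent set $I$.

For example, the indicator vector of a $k$-clique is $k$-poor.

**Lemma 2.** *Let $\emptyset\ne F\subseteq V$. Let $M$ be a rational symmetric positive definite matrix indexed by $F$, with $M_{uv}=0$ whenever $u\ne v$ and $uv\notin E$. Suppose that $p\in\mathbb Q_{>0}^F$ satisfies $(Mp)_v\ge kM_{vv}p_v$ for all $v\in F$, where $k\ge1$. Set $q_v=p_v(Mp)_v$ on $F$ and $q_v=0$ elsewhere. Then $q$ is $k$-poor.*

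**Proof.** Clearly $q$ is positive on $F$. Let $I\subseteq F$ be independent, and let $y$ equal $p$ on $I$ and $0$ on $F\setminus I$. Then $y\cdot My=\sum_{v\in I}M_{vv}p_v^2\le q(I)/k$. By the Cauchy–Schwarz inequality,

$$q(I)^2=(y\cdot Mp)^2\le(y\cdot My)(p\cdot Mp)\le\frac{q(I)}{k}\,q(V).\qquad∎$$

## 3 A heavy independent set or a poor weighting

Let $k$ be an integer with $1\le k\le n$, given as part of the input, and set $\delta=1/(2k)$. This section proves the following.

**Proposition 1.** *Given $G$, $w$, $k$ and $U\subseteq V$, one can compute in deterministic polynomial time either*

1. *an independent set $S$ with $w(S)\ge w(U)/(9D^{1-\delta})$, or*
2. *a $k$-poor weighting that vanishes outside $U$.*

### 3.1 The potential

Set $N=3D$. We need a rational substitute for the function $Nx^{-\delta}$. Define $g$ on $[0,N]$ by

$$g(0)=N,\qquad g(j)=\frac{g(j-1)}{1+\delta/j}\quad(j=1,\dots,N),$$

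and by linear interpolation between consecutive integers. Its slope on $[j-1,j]$ is $-\delta g(j)/j$, so $g$ is positive, decreasing and convex. Since $\delta\le1/2$, and since $1+\delta/j\ge(1+1/j)^\delta$ by Bernoulli's inequality,

$$g(1)\ge2D,\qquad g(N)\le N(N+1)^{-\delta}\le3D^{1-\delta}.\tag{2}$$

For $p\in[0,N]^V$, set

$$\Phi(p)=\sum_{v\in V}w_v\,p_v\,g(p_v)-\sum_{uv\in E}(w_u+w_v)\,p_up_v .$$

Write $\ell_v=\sum_{u\in\Gamma(v)}(w_u+w_v)p_u$, and let $F=\{v:0<p_v<N\}$ be the set of *free* vertices. For $v\in F$, set

$$j_v=\lfloor p_v\rfloor+1,\qquad s_v=\frac{\delta g(j_v)}{j_v},\qquad b_v=w_v\bigl(g(p_v)-s_vp_v\bigr)-\ell_v .$$

Let $M$ be the symmetric matrix indexed by $F$ with

$$M_{vv}=2w_vs_v,\qquad M_{uv}=w_u+w_v\ \text{ if }uv\in E,\qquad M_{uv}=0\ \text{ otherwise.}$$

In products with $M$ or $b$, vectors are restricted to $F$.

Suppose that $h$ vanishes outside $F$ and that $p+h\in[0,N]^V$. By convexity, $g(p_v+h_v)\ge g(p_v)-s_vh_v$ for $v\in F$. Multiplying by $w_v(p_v+h_v)\ge0$ and expanding $\Phi$, we get

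$$\Phi(p+h)\ge\Phi(p)+b\cdot h-\tfrac12\,h\cdot Mh.\tag{3}$$

Note that $h$ need not be small.

### 3.2 The algorithm

In the following algorithm, $F$, $j_v$, $b$ and $M$ always refer to the current $p$.

```
BEGIN (*ASCENT(U)*)
   p ← the indicator vector of U;
   WHILE one of the following rules applies DO apply the first that does:
      (R1) if uv ∈ E, p_u = N and p_v > 0, set p_v ← 0;
      (R2) if v ∈ F and (Mp)_v ≤ w_v g(j_v), set p_v ← j_v;
      (R3) if F ≠ ∅ and M is not positive definite, find x ≠ 0,
           vanishing outside F, with x·Mx ≤ 0 and b·x ≥ 0, and set
           p ← p + tx for the largest t that keeps p in [0,N]^V;
   OD
   IF F = ∅ THEN OUTPUT S = {v : p_v = N}
            ELSE OUTPUT q, where q_v = p_v (Mp)_v on F and q_v = 0 elsewhere;
   FI
END. (*ASCENT*)
```

To find $x$ in (R3), take the first leading principal submatrix $M_i$ with $\det M_i\le0$. Let $x$ be the last column of its adjugate, padded with zeros. With the convention $\det M_0=1$, we have $x_i=\det M_{i-1}>0$ and $x\cdot Mx=\det M_{i-1}\det M_i\le0$. Clear the denominators of $x$, and replace $x$ by $-x$ if $b\cdot x<0$.

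**Lemma 3.** *No rule decreases $\Phi$.*

**Proof.** For (R1), the terms of $\Phi$ that contain $p_v$ add up to $p_v(w_vg(p_v)-\ell_v)$. This is at most $0$, because $\ell_v\ge w_vN\ge w_vg(p_v)$.

When (R2) is used, (R1) does not apply, so every neighbor $u$ of $v$ with $p_u>0$ is free. Hence $(Mp)_v=2w_vs_vp_v+\ell_v$. Set $\eta=j_v-p_v>0$, so that $g(p_v)-s_v\eta=g(j_v)$. By (3), $\Phi$ increases by at least

$$\eta\,(b_v-w_vs_v\eta)=\eta\,\bigl(w_vg(j_v)-w_vs_vp_v-\ell_v\bigr)\ge\eta\,\bigl(w_vg(j_v)-(Mp)_v\bigr)\ge0 .$$

For (R3), apply (3) with $h=tx$. ∎

**Lemma 4.** *ASCENT runs in polynomial time.*

**Proof.** A coordinate equal to $0$ never changes, and a vertex that is not free never becomes free. So (R1) is used at most $n$ times. The same holds for (R3), which always removes a vertex from $F$. Each use of (R2) increases some $\lfloor p_v\rfloor$, so any sequence of steps without (R3) contains at most $nN$ uses of (R2). In all, there are $O(n^3)$ steps.

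It remains to bound the lengths of the numbers. Each $g(j)=N\prod_{i=1}^j 2ki/(2ki+1)$ has polynomial length. The matrix $M$ depends on $p$ only through $F$ and the integers $j_v\le N$. Hence a single polynomial bounds the lengths of all the integer vectors $x$. Rule (R3) multiplies a common denominator of $p$ by $|x_v|$, where $v$ is a vertex that reaches $0$ or $N$. This happens at most $n$ times, and the other rules only assign integers. So $p$ always has polynomial length. ∎

**Proof of proposition 1.** Suppose first that ASCENT stops with $F\ne\emptyset$. Since (R3) does not apply, $M$ is positive definite. Since (R2) does not apply and $2k\delta=1$,

$$(Mp)_v>w_vg(j_v)=kM_{vv}\,j_v>kM_{vv}\,p_v\qquad(v\in F).$$

By lemma 2, $q$ is $k$-poor. It vanishes outside $F\subseteq U$.

Suppose now that ASCENT stops with $F=\emptyset$. Since (R1) does not apply, $S$ is independent. By (2), the final value of $\Phi$ is

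$$Ng(N)\,w(S)\le9D^{2-\delta}w(S),$$

while its initial value is at least $(g(1)-\Delta)\,w(U)\ge D\,w(U)$. Lemma 3 now gives $w(S)\ge w(U)/(9D^{1-\delta})$. ∎

## 4 Approximating maximum-weight independent set

### 4.1 Removing poor weightings

We subtract poor weightings from $w$ until ASCENT returns an independent set. Every call uses the original weights $w$. The residual weights $r$ only determine the set $U$.

```
BEGIN (*PEEL(k)*)
   r ← w;  U ← V;
   WHILE ASCENT(U) returns a weighting q DO
      λ ← min {r_v/q_v : q_v > 0};
      r ← r − λq;  U ← {v : r_v > 0};
   OD
   S ← the independent set returned by the last call;
   OUTPUT the heavier of S and GREEDY(G);
END. (*PEEL*)
```

**Theorem 1.** *Given $G$, $w$ and an integer $1\le k\le n$, PEEL returns in polynomial time an independent set $A$ such that*

$$\alpha_w(G)\le D\left(\frac1k+\frac9{D^{1/(2k)}}\right)w(A).$$

**Proof.** Each iteration removes a vertex from $U$, and ASCENT$(\emptyset)$ returns the empty set. So there are at most $n$ iterations. Each $q$ is computed from $(G,w,k,U)$ alone, so a single polynomial bounds the lengths of all of them. Scaling $q$ does not change $\lambda q$, so we may take $q$ integral. An iteration then multiplies a common denominator of $r$ by one entry of $q$. Thus the running time is polynomial.

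At the end, $0\le r\le w$, the vector $r$ vanishes outside $U$, and $w-r$ is a sum of $k$-poor weightings. Every independent set $I$ therefore satisfies

$$w(I)=(w-r)(I)+r(I)\le\frac{w(V)}k+w(U).$$

By lemma 1, $w(V)\le D\,w(A)$. By proposition 1, $w(U)\le9D^{1-\delta}w(A)$. ∎

### 4.2 The main result

**Theorem 2.** *There is a PTAA for WIS that guarantees, on every graph of order $n\ge3$, ratio*

$$\min\left\{\frac{\log n}{3(\Delta+1)\log\log n},\;n^{-3/4}\right\}.$$

**Proof.** Set $L=\log n/\log\log n$ and $k=\lfloor3L/8\rfloor$. As $n\to\infty$, the quantity $L(1/k+9/\log n)$ tends to $8/3<3$. So there is an absolute constant $n_0$ such that, for $n\ge n_0$,

$$1\le k\le n\qquad\text{and}\qquad\frac1k+\frac9{\log n}\le\frac3L .$$

As in [6], graphs of order less than $n_0$ are solved exactly by exhaustive search. For $n\ge n_0$ there are two cases.

- If $D\le n^{3/4}$, then GREEDY guarantees ratio $1/D\ge n^{-3/4}$.
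- If $D>n^{3/4}$, then $D^{1/(2k)}\ge n^{3/(8k)}\ge n^{1/L}=\log n$. By theorem 1, PEEL guarantees ratio $L/(3D)$. ∎

Theorem 2 contains (1) with $c=1$ for all $n\ge3$, and with any prescribed constant $c$ as soon as $n\ge c^{20}$.

Theorem 1 also yields the companion result for a fixed parameter ([6], theorem 10), with a constant in place of its negative power of $\log n$.

**Corollary 1.** *For every fixed integer $m\ge1$, there is a PTAA for WIS that guarantees ratio $\min\{m/(\Delta+1),\,(18m)^{-4m}\}$.*

**Proof.** If $D\le(18m)^{4m}$, use GREEDY. Otherwise use PEEL with $k=2m\le n$, for which $1/k+9D^{-1/(2k)}\le1/m$. ∎
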